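# Probabilistic Tree Edits: The Likelihood of the Dalvi–Bohannon–Sha Model Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dalvi, Bohannon and Sha model the evolution of web pages by a random process that deletes, relabels and inserts tree nodes. They state that the probability of one tree evolving into another can be computed in polynomial time. Their recurrence, however, counts only one of the orders in which the new nodes may have been inserted. We ask whether the sum over all orders can be computed efficiently.

We show that, unless P = NP, it cannot even be roughly estimated in the worst case. Fix any $\varepsilon>0$ and any rational parameters under which some label can escape deletion. Then it is NP-hard to approximate the probability within a factor $2^{n^{1-\varepsilon}}$, for trees of total size $n$ and height at most four. For one fixed parameter setting, it is also NP-hard to evaluate the most robust wrapper, even when its answer is almost certainly correct. Finally, we give a modified process for which the original recurrences, with suitable coefficients, are exact.

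## 1. INTRODUCTION

A program that extracts data from a web page, called a *wrapper*, should keep working when the page is redesigned. To reason about redesigns, Dalvi, Bohannon and Sha [5] introduced a random process $\pi$ that edits an HTML tree. When $\pi$ inserts a node, that node adopts a uniformly random interval of siblings as its children. The central quantity is the *transformation probability* $\mathbf P_\theta(T\mid S)$ that $\pi$, with parameters $\theta$, turns $S$ into $T$. Their learning algorithm maximizes this likelihood. Their Theorem 2 states that a dynamic program computes it in polynomial time, and in time $O(|S||T|)$ for trees of bounded height.

Suppose, for instance, that an empty `div` gains two children and becomes `<div><b/><i/></div>`. The process may insert `b` and then put `i` on its right, or insert `i` and then put `b` on its left. The two orders are equally likely. The recurrence in [5, Eq. (4)] treats a new rightmost node as the last one inserted, so it counts only the first.

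**Insertion Order Problem** Here the omission costs a factor of two, and one might hope to correct it in general by counting orders. But the orders are not always equally likely. An insertion among $k$ siblings picks one of about $k^2/2$ intervals, and insertions change $k$. Can any efficient algorithm compute, or at least estimate, the sum over all insertion orders?

**Contributions** Write $n=|S|+|T|$.

1. For every fixed rational $\theta$ in which some label has deletion probability below 1, and every $\varepsilon>0$, it is NP-hard to approximate $\mathbf P_\theta(T\mid S)$ within a factor $2^{n^{1-\varepsilon}}$ (Theorem 1). This holds for trees of height at most four, and it includes one-letter alphabets. Hence Theorem 2 of [5] fails for the process defined there, unless P = NP. The factor is nearly optimal, since $2^{O(n\log n)}$ is achievable.

2. For one fixed $\theta$, which has zero entries, it is NP-hard to find the most probable new location of a marked node. This holds even when that location has posterior probability at least $1-2^{-n^{1-\varepsilon}}$ (Theorem 2).

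3. We give a different insertion rule, with the same parameters, whose likelihood the recurrences of [5] compute exactly once their coefficients are set accordingly (Theorem 3).

The hardness results concern the worst case. Our hard targets are very unlikely outputs of $\pi$, and we make no claim about typical ones.

**Outline** Section 2 outlines the reduction and Section 3 defines the model. Section 4 relates insertion orders to scheduling. Sections 5 and 6 prove the hardness results, and Section 7 gives the modified model. Section 8 discusses related work and Section 9 concludes.

## 2. REDUCTION FRAMEWORK

The reduction has three components.

**Scheduling Problem** We order jobs on one machine to minimize a weighted sum of the logarithms of their midpoints. We show that this is NP-hard even when all numbers are written in unary.

**Skeleton** Each job becomes a new node, which we call a *section*. Its number of old children encodes the length of the job, and its number of new children encodes the weight. Up to a known constant and a small error, the sum over insertion orders is an exponential of the optimal scheduling cost.

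**Stars** The likelihood also sums over all choices of which nodes are new, and for general $\theta$ labels cannot force the intended choice. We therefore use small stars as the old children. Rebuilding a star is so improbable that the unintended choices change the likelihood by much less than the gap in the reduction.

## 3. CHANGE MODEL

Trees and forests are ordered and labeled from a finite set $\Sigma$. Height is counted in edges. We write $\deg v$ for the number of children of $v$, $[v]$ for its subtree, and $\lfloor v\rfloor$ for the forest below it. The parameters $\theta$ are:

- a number $0<p_{stop}<1$;
- deletion probabilities $p_{del}(l)$;
- a distribution $p_{ins}$ on $\Sigma$;
- for each label $l$, a distribution $p_{sub}(l,\cdot)$ on $\Sigma$.

A node used as an argument stands for its label. The process of [5] acts on a forest by
$$\pi(T_1\cdots T_h)=\pi_{ins}\big(\pi_{ds}(T_1)\cdots\pi_{ds}(T_h)\big).$$

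On a tree with root $u$, the process $\pi_{ds}$ deletes $u$ with probability $p_{del}(u)$ and then applies $\pi_{ds}$ to each tree of $\lfloor u\rfloor$. Otherwise it relabels $u$ according to $p_{sub}$ and replaces $\lfloor u\rfloor$ by $\pi(\lfloor u\rfloor)$.

The process $\pi_{ins}$ stops with probability $p_{stop}$. Otherwise it creates a root with label drawn from $p_{ins}$, gives it a uniformly random interval of the current trees as children, and repeats. An empty interval has a position, as in [5, Example 1]. A forest of $k$ trees therefore has
$$g(k)=(k+1)(k+2)/2$$
intervals.

**Histories** Put a virtual root $\top$ above the output $T$. Call the inserted nodes *new*, and call the others, including $\top$, *old*. The *block* of an old node $v$ consists of the new nodes whose nearest old ancestor is $v$. These are the nodes created by one call of $\pi_{ins}$.

List a block as $v_1,v_2,\dots$ in reverse order of insertion, so that parents precede children. The *width* of $v_t$ is
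$$k(v_t)=\deg v+\sum_{i\le t}(\deg v_i-1).$$
This is the number of trees left when $v_1,\dots,v_t$ are removed from $\lfloor v\rfloor$, and so the number present just before $v_t$ was inserted. A *history* is a choice of the new nodes together with a parents-first order of each block.

A run of $\pi$ from $S$ to $T$ is specified by a set $D$ of deleted nodes and a history. The only constraint is that removing $D$ from $S$ and the new nodes from $T$ leaves forests of the same shape. This matches each surviving node $u$ with an old node $v$, written $u\mapsto v$. The matching preserves ancestry and left-to-right order. The probability of the run is
$$p_{stop}\prod_{u\in D}p_{del}(u)\prod_{u\mapsto v}(1-p_{del}(u))\,p_{sub}(u,v)\,p_{stop}\prod_{v\text{ new}}\frac{(1-p_{stop})\,p_{ins}(v)}{g(k(v))},\tag{1}$$
and $\mathbf P_\theta(T\mid S)$ is the sum of (1) over all runs.

The following lemma lets us bound sums over histories by maxima.

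LEMMA 3.1. *For any tree with an old root,*
$$\sum_{\text{histories}}\ \prod_{v\text{ old, not a leaf}}p_{stop}\prod_{v\text{ new}}\frac{1-p_{stop}}{k(v)+1}\le 1 .$$

PROOF. Generate a history at random, from the top down. At an old non-leaf node $v$, start with $\lfloor v\rfloor$. Stop with probability $p_{stop}$. Otherwise remove a uniformly random root, list it as new, and repeat; abort if there is no root to remove. On stopping, declare the remaining roots old and recurse on them.

A new node $v$ is chosen from among $k(v)+1-\deg v\le k(v)+1$ roots. So each term of the sum is at most the probability of generating its history. □

## 4. SUMMING OVER INSERTION ORDERS

### 4.1 Midpoint Scheduling

An instance has $m\ge2$ jobs with positive integer lengths $\ell_i$ and weights $w_i$, written in unary. For an order $\omega$ of the jobs, the *midpoint* $M_i(\omega)$ is $\ell_i/2$ plus the total length of the jobs before $i$. Let
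$$\mathrm{cost}(\omega)=\sum_i w_i\ln M_i(\omega),\qquad \mathrm{OPT}=\min_\omega \mathrm{cost}(\omega).$$

LEMMA 4.1. *Given an instance and a rational $\tau$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge\tau+1$.*

PROOF. We reduce from 3-Partition, which is NP-complete with unary input [7]. We are given integers $b_1,\dots,b_{3h}\in(B/4,B/2)$ with sum $hB$, and must decide whether they split into $h$ groups of sum $B$. Put
$$L=100(h+2)^4(hB)^3,\qquad \Lambda=(h+1)L+hB\le(h+2)L,$$
$$\gamma=\frac{(hB)^3}{L^2}=\frac1{100(h+2)^4L}.$$
For $M\ge L$ define
$$\varphi(M)=M\ln\frac{M+L/2}{M-L/2}=L\sum_{t\ge0}\frac{(L/2M)^{2t}}{2t+1}.$$
The series shows that $L\le\varphi(M)\le2L$ and $-\varphi'(M)\ge L^3/(6M^3)$.

We first allow real weights. The following jobs have total length $\Lambda$:

- a *lead job* of length $L$ and weight $4\Lambda^3$;
- for each $b_i$, a *filler* of length and weight $b_i$;
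- for $i=1,\dots,h$, a *marker* of length $L$ and weight $\varphi(d_i)$, where $d_i=i(L+B)+L/2$.

If the lead job is not first, moving it to the front lowers its cost by at least $4\Lambda^3\ln(1+2/L)\ge4\Lambda^2$. The other jobs have total weight at most $2\Lambda$ and midpoints in $[1/2,\Lambda]$, so their cost rises by at most $2\Lambda\ln(2\Lambda)<4\Lambda^2$. Hence every optimal order starts with the lead job.

In such an order the other jobs tile $[L,\Lambda]$. The cost is therefore $C_0+\sum_i f_i(M_i)$, summed over fillers and markers, where
$$C_0=4\Lambda^3\ln\frac L2+\int_L^\Lambda\ln x\,dx,\qquad f_i(M)=w_i\ln M-\int_{M-\ell_i/2}^{M+\ell_i/2}\ln x\,dx .$$
For a filler,
$$f_i(M)=-\int_0^{b_i/2}\ln(1-x^2/M^2)\,dx\in[0,\,b_i^3/L^2].$$
So the fillers together contribute between $0$ and $\gamma$. For a marker, $f_i'(M)=(\varphi(d_i)-\varphi(M))/M$. On $[L,\Lambda]$ this gives
$$f_i(M)-f_i(d_i)\ge\frac{L^3}{12\Lambda^4}(M-d_i)^2\ge8\gamma\,(M-d_i)^2 .$$

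Each difference $M_i-d_i$ is an integer. All of them vanish exactly when the markers appear in order and the fillers occupy $h$ gaps of length $B$. Let $C^*=C_0+\sum_{\text{markers}}f_i(d_i)$. The optimum is at most $C^*+\gamma$ if a partition exists, and at least $C^*+8\gamma$ otherwise.

Finally, multiply the weights by $\Gamma=2m\Lambda/\gamma$ and round them up. Rounding changes each cost by at most $m\ln(2\Lambda)\le\Gamma\gamma$. The two cases become $\mathrm{OPT}\le\Gamma(C^*+2\gamma)$ and $\mathrm{OPT}\ge\Gamma(C^*+7\gamma)$. Since $\Gamma\gamma\ge2$, any rational $\tau$ within 1 of $\Gamma(C^*+4\gamma)$ separates them. All numbers are polynomially bounded. Any integer within 1 of a scaled weight would serve equally well, so polynomial precision suffices. □

### 4.2 From Schedules to Insertion Orders

Fix an instance and positive integers $R$ and $A$. Let $W=\sum_iw_i$ and $N=RW$. The *skeleton* is a forest with $N$ nodes. Its roots are $m$ *sections*, and section $i$ has $Rw_i-1$ children, called *items*.

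For a parents-first order of the skeleton, let $y_t$ be the sum of $A\ell_i$ over the sections among its first $t$ nodes. Define
$$Z=\sum_{\text{orders}}\ \prod_{t=1}^N\frac2{y_t^2},\qquad E=\prod_{i=1}^m\frac{(Rw_i-1)!}{(A^2\ell_i)^{Rw_i}} .$$

LEMMA 4.2. $\;E\,e^{-R\cdot\mathrm{OPT}}\le Z\le m!\,E\,e^{-R\cdot\mathrm{OPT}}$.

PROOF. Write $2/y_t^2=\int_0^\infty e^{-\Delta_ty_t^2/2}\,d\Delta_t$, and give the $t$-th node the coordinate $\Delta_t+\dots+\Delta_N$. This substitution has Jacobian 1. As the order varies, the resulting regions tile, up to measure zero, the set of positive vectors in which each parent has a larger coordinate than its children.

Let $x_i$ be the coordinate of section $i$. The exponent becomes
$$\sum_t\frac{\Delta_ty_t^2}2=\frac12\int_0^\infty\Big(\sum_{i:\,x_i>z}A\ell_i\Big)^2dz=\frac{A^2}2\sum_{i,i'}\ell_i\ell_{i'}\min(x_i,x_{i'})=:Q(x).$$
It does not involve the items. Integrating them out gives
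$$Z=\int_{(0,\infty)^m}e^{-Q(x)}\prod_ix_i^{Rw_i-1}\,dx.\tag2$$

For a job order $\omega$, replace each minimum in $Q$ by the coordinate of the job that comes later in $\omega$. The result is
$$Q_\omega(x)=A^2\sum_i\ell_iM_i(\omega)\,x_i .$$
We have $Q\le Q_\omega$, with equality when $\omega$ sorts $x$ in decreasing order. Thus $e^{-Q}$ is at least each $e^{-Q_\omega}$ and at most their sum. With $Q_\omega$ in place of $Q$, the integral (2) is a product of Gamma integrals and equals $E\,e^{-R\cdot\mathrm{cost}(\omega)}$. □

## 5. APPROXIMATING TRANSFORMATION PROBABILITIES

THEOREM 1. *Fix $\varepsilon>0$ and rational parameters $\theta$ with $p_{del}(l)<1$ for some label $l$. It is NP-hard to approximate $\mathbf P_\theta(T\mid S)$ within a factor $2^{n^{1-\varepsilon}}$, even when $S$ has height 2 and $T$ has height 4.*

The hypothesis excludes only the models that always erase their whole input.

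### 5.1 Constructing the Trees

Choose labels $\mathtt a,\mathtt a',\mathtt b$, not necessarily distinct, such that
$$\sigma=(1-p_{del}(\mathtt a))\,p_{sub}(\mathtt a,\mathtt a')\,p_{stop}>0,\qquad \iota=(1-p_{stop})\,p_{ins}(\mathtt b)>0 .$$
We may assume $\varepsilon\le1/5$. Given a scheduling instance of size $U=\sum_i(\ell_i+w_i)$, set
$$R=U^{\lceil10/\varepsilon\rceil},\qquad N=RW,\qquad A=3000\,WN,$$
$$s=\lceil\log_2R\rceil^2,\qquad K=A\sum_i\ell_i+2(N-m),\qquad \eta=\frac1{100W}.$$
Note that $\eta A=30N$ and $\eta N=R/100$.

A *star* is a node, called its *hub*, with $s$ leaf children. The source $S$ is a root with $K$ stars below it, and all its labels are $\mathtt a$. For the target $T$, put a root above the skeleton. Then attach $A\ell_i$ stars directly to section $i$, and two stars to each item. This uses $K$ stars. Skeleton nodes are labeled $\mathtt b$, and all other nodes of $T$ are labeled $\mathtt a'$.

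The inequalities below hold once $U$ exceeds a constant depending on $\theta$ and $\varepsilon$. Smaller instances are solved by brute force. Since $n=O(U^3Rs)$, we have
$$n^{0.9}\le n^{1-\varepsilon/2}\le R\le n,\qquad s=\Theta(\log^2n).$$

In a run, a source star and a target star are *paired* if their hubs are matched. Let $q$ be the probability that $\pi_{ds}$ keeps the hub of a source star and turns the star into a target star. Summing over the number $h$ of leaves that are deleted and replaced gives
$$q=\sigma\sum_{h=0}^s\binom sh p_{del}(\mathtt a)^h\sigma^{s-h}\prod_{k=s-h}^{s-1}\frac{2(1-p_{stop})\,p_{ins}(\mathtt a')}{k+2}.$$
So $q$ is computable in polynomial time, and $q\ge\sigma^{s+1}$.

### 5.2 Estimating the Probability

LEMMA 5.1. $\;e^{-R/10}\le\dfrac{\mathbf P_\theta(T\mid S)}{q^K\iota^NZ}\le e^{R/10}$.

PROOF. **Lower bound** Consider the runs in which the two roots are matched, all stars are paired, and the whole skeleton is new. The $t$-th skeleton node has width $k_t$ between $y_t$ and $y_t+2N$. Since $y_t\ge A$, we get $k_t+2\le(1+\eta)y_t$. Hence
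$$e^{-R/50}Z\le(1+\eta)^{-2N}Z\le\sum_{\text{orders}}\prod_t\frac1{g(k_t)}\le Z.\tag3$$
By (1), these runs have total probability at least $p_{stop}\,\sigma\,q^K\iota^Ne^{-R/50}Z$. This proves the lower bound.

**Summing over deletions** For the upper bound, fix the unpaired stars. Their number $r$ is the same in both trees, so there are $\binom Kr^2$ choices. The other stars are paired from left to right, and the choices inside those pairs contribute $q^{K-r}$.

The rest of a run consists of a deleted set $D$ among the remaining $r(s+1)+1$ source nodes, and a history $H$ of $T$ in which paired hubs are regarded as old leaves. Let $j=j(H)$ be the number of new leaves in unpaired target stars. The other $rs-j$ leaves of those stars are old, and in (1) they contribute
$$\sigma^{rs-j}\le q^r\sigma^{-r-j}.$$
Each of them uses up one remaining source node, so $|D|\le r+j+1$. With $\zeta=\sigma s/12\ge1$, the number of such sets $D$ is at most
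$$\zeta^{r+j+1}(1+1/\zeta)^{r(s+1)+1}\le\zeta^{r+j+1}C^{r+1},\qquad C=e^{24/\sigma}.$$
Therefore the runs with these unpaired stars have total probability at most $q^K(Cs)^{r+1}\sum_H\mathrm{wt}(H)$. Here $H$ ranges over the histories occurring in such runs, and
$$\mathrm{wt}(H)=\Big(\frac s{12}\Big)^{j(H)}\prod_{v\text{ old, not a leaf}}p_{stop}\prod_{v\text{ new}}\frac{(1-p_{stop})\,p_{ins}(v)}{g(k(v))}.$$

*Claim:* $\;\sum_H\mathrm{wt}(H)\le2e^{R/25}\,\iota^NZ\,n^{-r/2}$.

The claim implies the upper bound, because $n^{0.8}=o(R)$ and
$$\sum_r\binom Kr^2\Big(\frac{Cs}{\sqrt n}\Big)^r\le\Big(1+\sqrt{Cs}\;n^{-1/4}\Big)^{2K}\le e^{n^{0.8}}.$$
We prove the claim in two cases, after a bound that both cases use.

**The cost of new leaves** Suppose an unpaired star has $h$ new leaves. They lie in one block. The $i$-th of them in that block has width at least $s-i$, since its unremoved siblings are roots at that point. Using $s!\ge(s/3)^s$, the product of $2/(k(v)+2)$ over these leaves is at most
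$$\frac{2^h}{s(s-1)\cdots(s-h+1)}\le\frac{2^h}{(s!)^{h/s}}\le\Big(\frac6s\Big)^h .$$
Now write $1/g(k)=\frac1{k+1}\cdot\frac2{k+2}$ and apply Lemma 3.1. For any family $\mathcal H$ of histories,
$$\sum_{H\in\mathcal H}\mathrm{wt}(H)\le\max_{H\in\mathcal H}\ 2^{-j(H)}\prod_{v\text{ a new hub}}\frac2{k(v)+2}.\tag4$$
The same bound holds for histories of the subtree of an old node, with $\mathrm{wt}$ and $j$ restricted to that subtree.

**Case 1: $r>30N$** Fix a run. Let $v_0$ be the image of the source root, or $\top$ if that root is deleted. Every old node other than $\top$ and $v_0$ lies below $v_0$ and is matched with a source hub or leaf. It therefore has at most $s$ old proper descendants.

Call an unpaired target star *rebuilt* if it has an old leaf and its hub is in the block of $v_0$. Let $r'$ be the number of rebuilt stars. The $i$-th rebuilt hub in the block has width at least $i$, because each of the first $i$ leaves an old root behind when it is removed. So the product in (4) is at most $2^{r'}/r'!$.

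Consider an unpaired star that is not rebuilt and does not contain $v_0$. If its hub is old, that hub is matched with a source leaf, so the star has no old leaf. Hence either the star has no old leaf, or its hub lies strictly below an old node that is strictly below $v_0$. A maximal such old node has at least two stars below it, all unpaired, with at most $s$ old leaves among them. At least half of their leaves are thus new. It follows that
$$j\ge(r-r'-1)\,s/2 .$$

If $r'\ge3r/4$, then $2^{r'}/r'!\le(8/r)^{3r/4}\le n^{-0.6r}$, since $r>30n^{0.9}$. Otherwise $j\ge rs/10$, and $2^{-j}\le n^{-0.6r}$. By (4), $\sum_H\mathrm{wt}(H)\le n^{-0.6r}$. A single term of $Z$ shows that
$$\iota^NZ\ge(\iota/n^2)^N\ge n^{-3N}\ge n^{-0.1r}.$$
This proves the claim in Case 1.

**Case 2: $r\le30N=\eta A$** Every section now has a paired hub as a child. A proper ancestor of a paired hub can be matched only with the source root. The image of the source root, if there is one, lies above all paired hubs. Since $m\ge2$, it can only be the root of $T$.

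So all sections are new and lie in one *main block*. This is the block of the root of $T$ if that root is old, and the block of $\top$ otherwise. In the latter case the root comes first, contributes a factor at most 1, and leaves the other widths unchanged. We ignore it and pay a factor 2 for the two possibilities.

Each unpaired target star is of exactly one of three types.

1. *Its parent is an old item.* That item is matched with a source hub or leaf. So both of its stars are unpaired, and at least $s$ of their leaves are new. By (4), the histories of the item's subtree have total weight at most $2^{-s}$.
2. *Its parent is new and its hub is old.* The hub is matched with a source leaf, so all $s$ leaves are new. The total weight is again at most $2^{-s}$.
3. *Its hub is in the main block*, together with some subset of its leaves.

Fix the types and the subsets. They determine the old items, say $h$ of them, and the set $V$ of star nodes in the main block. An order of the main block is determined by its restriction to the skeleton and by the positions of the nodes of $V$. There are at most $n^{|V|}$ choices of positions.

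At any node of the main block, let $y$ be the sum of $A\ell_i$ over the sections listed up to and including that node. The paired children of these sections are roots at that point. So the width is at least
$$y-r\ge(1-\eta)y\ge A/2.$$
Each skeleton node therefore contributes at most $\iota(1-\eta)^{-2}\cdot2/y^2$. Each node of $V$ contributes at most $\xi=sn/A^2\le n^{-0.7}$, including its choice of position and, for a leaf, its factor $s/12$.

Append the $h$ old items to each restricted order, from left to right. This maps the restricted orders injectively to orders of the whole skeleton. Each appended factor $\iota\cdot2/y^2$ is at least $n^{-3}$. So the sum over all orders of the main block is at most
$$\xi^{|V|}n^{3h}(1-\eta)^{-2N}\iota^NZ\le\xi^{|V|}n^{3h}e^{R/25}\iota^NZ .$$

Split the factor $n^32^{-s}$ of each old item equally between its two stars. Summing over types and subsets gives
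$$\sum_H\mathrm{wt}(H)\le2e^{R/25}\iota^NZ\,\Big(n^{3/2}2^{-s/2}+2^{-s}+\xi(1+\xi)^s\Big)^r .$$
The expression in parentheses is at most $n^{-1/2}$. This proves the claim and the lemma. □

### 5.3 Completing the Reduction

PROOF OF THEOREM 1. The trees have size polynomial in $U$. By Lemmas 4.2 and 5.1,
$$\big|\ln\mathbf P_\theta(T\mid S)-\ln(q^K\iota^NE)+R\cdot\mathrm{OPT}\big|\le R/10+\ln m!\le R/8 .$$
The number $q^K\iota^NE$ is computable in polynomial time. An approximation within a factor $2^{n^{1-\varepsilon}}$ adds at most $n^{1-\varepsilon}\le R/8$ to the error in the logarithm. It thus determines $\mathrm{OPT}$ to within $1/4$, which solves the problem of Lemma 4.1. □

For fixed $\theta$, a factor $2^{O(n\log n)}$ is achievable. By (1), a nonzero probability lies between $n^{-O(n)}$ and 1. To test for zero, give cost 0 to the edits of positive probability and cost 1 to the rest, and compute a cheapest edit mapping [14].

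## 6. EVALUATING THE MOST ROBUST WRAPPER

Mark a node $u$ of $S$. In its most general form, a wrapper maps each page $T$ to one of its nodes. Its robustness is the probability that it returns the image of $u$. A most robust wrapper must therefore return, on every possible output $T$, a node $v$ that maximizes $\Pr[u\mapsto v\mid T]$.

THEOREM 2. *There is a fixed rational $\theta$ such that the following problem is NP-hard for every $\varepsilon>0$. The input consists of trees $S,T$ of height at most 4 with $\mathbf P_\theta(T\mid S)>0$, and a node $u$ of $S$. It is promised that some node $v$ has $\Pr[u\mapsto v\mid T]\ge1-2^{-n^{1-\varepsilon}}$. The task is to find $v$.*

PROOF. Let $\Sigma=\{\mathtt{root},\mathtt x,\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$ and $p_{stop}=p_{ins}(\mathtt b)=p_{ins}(\mathtt x)=1/2$. The labels $\mathtt{root}$ and $\mathtt x$ are never deleted, and the others are deleted with probability $1/2$. Substitution preserves labels, except that $\mathtt d$ becomes $\mathtt a$ with probability $1/2$.

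Take a scheduling instance with threshold $\tau$, and define $R,N,A,K$ as in Section 5.1. Compute an integer $h$ within 1 of $N+\log_2(e^{R(\tau+1/2)}/E)$. By Lemma 4.2,
$$\begin{aligned}\mathrm{OPT}\le\tau&\ \Longrightarrow\ 2^{h-N}Z\ge e^{R/2}/2,\\ \mathrm{OPT}\ge\tau+1&\ \Longrightarrow\ 2^{h-N}Z\le2\,m!\,e^{-R/2}.\end{aligned}\tag5$$
We have $K^{-2N}\le Z\le N!\,(2/A^2)^N\le1$. Also $K\ge NU\ge N+2N\log_2K$ for large $U$. So if $h<0$ or $h>K$, then (5) decides the instance directly. Assume $0\le h\le K$, and define three trees.

- $Y$ is the target tree of Section 5.1, with each star replaced by one leaf $\mathtt a$ and with the root labeled $\mathtt c$.
- $X_1$ is a root $\mathtt c$ with $K$ leaves $\mathtt a$.
- $X_2$ is a copy of $Y$ with $h$ of its leaves relabeled $\mathtt d$.

With leaves $u,v_1,v_2$ labeled $\mathtt x$, put
$$S=\mathtt{root}(X_1,u,X_2),\qquad T=\mathtt{root}(v_1,Y,v_2).$$

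In any run of positive probability, the roots are matched, $u$ survives, and the root of $Y$ is old. If the root of $Y$ comes from $X_1$, then $u\mapsto v_2$, the node $v_1$ is new, and all of $X_2$ is deleted. The other case is symmetric. In both cases the new $\mathtt x$ has width 2.

Let $P_i$ be the probability that $\pi$ turns the forest below the root of $X_i$ into the forest below the root of $Y$. Since $|X_2|-|X_1|=N$,
$$\rho:=\frac{\Pr[u\mapsto v_2\mid T]}{\Pr[u\mapsto v_1\mid T]}=2^{-N}\frac{P_1}{P_2}.$$

The label $\mathtt a$ cannot be inserted, so the $K$ leaves are matched in order in both cases. By (1) and (3), $P_1$ equals $\frac12\,4^{-K-N}Z$ times a factor in $[e^{-R/50},1]$.

In $X_2$, distinct skeleton nodes have distinct sets of leaves below them. So each is either matched with its own copy, or deleted while its copy is inserted. Every such insertion has width at least $A$, and a set $I$ of new nodes has at most $N^{|I|}$ histories. Hence $P_2$ equals $\frac12\,4^{-K-N}2^{-h}$ times a factor between $1$ and $(1+N/A^2)^N\le2$.

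Thus $\rho$ equals $2^{h-N}Z$ times a factor in $[e^{-R/50}/2,\,1]$. By (5), $\rho\ge e^{R/4}$ if $\mathrm{OPT}\le\tau$, and $\rho\le e^{-R/4}$ if $\mathrm{OPT}\ge\tau+1$. These trees are smaller in total than those of Section 5.1, so $R/4\ge n^{1-\varepsilon}$. The promise therefore holds, and finding $v$ solves the problem of Lemma 4.1. □

## 7. A TRACTABLE CHANGE MODEL

The hardness comes from letting insertions occur in any order. Define $\pi'$ like $\pi$, but replace every call of $\pi_{ins}$ by a left-to-right scan. The scan starts with an empty output and runs an *insertion phase*. It then appends the input trees one at a time, running another phase after each. A phase acts like $\pi_{ins}$, except that a new root adopts a uniformly random *suffix*, possibly empty, of the current output.

The process stops with probability 1, so it defines a distribution on forests.

THEOREM 3. *Let $u$ and $v$ be the last roots of forests $F$ and $G$, and let $k$ be the number of trees in $G-v$. Then $\mathsf{DP}_1(F,G)=\Pr[\pi'(F)=G]$ is given by*
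$$\mathsf{DP}_1(F,G)=\mathsf{DP}_2(F,G)+\frac{(1-p_{stop})\,p_{ins}(v)}{k+1}\,\mathsf{DP}_1(F,G-v),$$
$$\begin{aligned}\mathsf{DP}_2(F,G)={}&(1-p_{del}(u))\,p_{sub}(u,v)\,p_{stop}\,\mathsf{DP}_1(F-[u],G-[v])\,\mathsf{DP}_1(\lfloor u\rfloor,\lfloor v\rfloor)\\&+p_{del}(u)\,\mathsf{DP}_2(F-u,G),\end{aligned}$$
*with $\mathsf{DP}_1(F,\emptyset)=p_{stop}\prod_{u'\in F}p_{del}(u')$ and $\mathsf{DP}_2(\emptyset,G)=0$.*

PROOF. Let $\mathsf{DP}_2(F,G)$ be the probability that the output is $G$ and $v$ is old. Every append and every insertion creates a new last root. So if $v$ is new, it was inserted last. Removing that step gives a bijection with the runs that produce $G-v$, which proves the first equation.

Now suppose $v$ is old. If $u$ is deleted, the process behaves as it does on $F-u$. If $u$ survives, then $u\mapsto v$ and the last phase stops at once. The rest of the run then splits into independent runs on $F-[u]$ and on $\lfloor u\rfloor$. This proves the second equation. □

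Apart from their coefficients, these are Equations (4) and (5) of [5]. The operation count given there thus applies to $\pi'$, including the bound $O(|S||T|)$ for bounded height.

## 8. RELATED WORK

The closest work is [5], from which we take the model and the form of the recurrences in Section 7. That paper proves that the robustness of an XPath is #P-hard to compute. Robustness is a sum over many target trees, whereas Theorem 1 concerns a single given target. We know of no earlier hardness result for this quantity.

Parameswaran et al. [10] give efficient algorithms for most robust wrappers under an adversarial and a probabilistic model of change. Theorem 2 shows that, unless P = NP, an exact guarantee of this kind cannot hold for all $\theta$ when changes are generated by $\pi$. It says nothing about other change models.

For strings, the likelihood of a memoryless edit process takes quadratic time [11]. Extensions to trees appear in [1, 2]. Emms [6] points out that the Zhang–Shasha algorithm [14] needs modification for such stochastic variants. Ordered tree edit distance is itself polynomial, and its conditional lower bounds concern the exponent [3]. For stochastic tree grammars, finding the most probable parse is NP-hard [12], although the probability of a given parse is easy to compute. For growth processes in which all histories of a tree are equally likely, the histories can be counted efficiently [4]. Our result shows how much changes when their weights depend on the current width.

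Scheduling with nonlinear costs of completion times is strongly NP-hard for piecewise linear cost functions [8]. The airplane refueling problem, whose objective uses reciprocals of completion times, was recently shown NP-complete by a reduction from Partition [9]. We need unary inputs and the specific cost $\ln M_i$, so we prove Lemma 4.1 directly. Its use of long jobs to delimit gaps is standard in reductions from 3-Partition [7]. Lemma 4.2 uses the classical exponential integral for a reciprocal, together with the decomposition of an order cone by linear extensions [13].

## 9. CONCLUSION

In the model of [5], the order of insertions makes the likelihood NP-hard to approximate within $2^{n^{1-\varepsilon}}$. This holds on shallow trees and for every fixed rational parameter setting in which some label can survive. Inserting from left to right removes the difficulty and keeps the model normalized.

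We leave three questions open. The first is the complexity of the excluded case, which amounts to an empty source. The second is whether exact evaluation is #P-hard. The third is whether Theorem 2 holds for all strictly positive parameters.

## 10. REFERENCES

[1] M. Bernard, A. Habrard, and M. Sebban. Learning stochastic tree edit distance. In *ECML*, pages 42–53, 2006.

[2] L. Boyer, A. Habrard, and M. Sebban. Learning metrics between tree structured data: Application to image recognition. In *ECML*, pages 54–66, 2007.

[3] K. Bringmann, P. Gawrychowski, S. Mozes, and O. Weimann. Tree edit distance cannot be computed in strongly subcubic time (unless APSP can). arXiv:1703.08940, 2017.

[4] H. Crane and M. Xu. Inference on the history of a randomly growing tree. arXiv:2005.08794, 2020.

[5] N. Dalvi, P. Bohannon, and F. Sha. Robust web extraction: An approach based on a probabilistic tree-edit model. In *SIGMOD*, 2009.

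[6] M. Emms. On stochastic tree distances and their training via expectation-maximisation. In *ICPRAM*, 2012.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] W. Höhn and T. Jacobs. On the performance of Smith's rule in single-machine scheduling with nonlinear cost. *ACM Trans. Algorithms*, 11(4), 2015.

[9] NP-completeness of the airplane refueling problem. arXiv:2612.10978, 2026.

[10] A. Parameswaran, N. Dalvi, H. Garcia-Molina, and R. Rastogi. Optimal schemes for robust web extraction. *PVLDB*, 4(11):980–991, 2011.

[11] E. S. Ristad and P. N. Yianilos. Learning string edit distance. In *ICML*, pages 287–295, 1997.

[12] K. Sima'an. Computational complexity of probabilistic disambiguation by means of tree-grammars. In *COLING*, 1996.

[13] R. P. Stanley. Two poset polytopes. *Discrete Comput. Geom.*, 1:9–23, 1986.

[14] K. Zhang and D. Shasha. Simple fast algorithms for the editing distance between trees and related problems. *SIAM J. Comput.*, 18(6):1245–1262, 1989.
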